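\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem*{definition}{Definition}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sign}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mD}{\mathcal{D}}

\title{A Counting Proof of the Transferability of Adversarial Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

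\maketitle

\begin{abstract}
A perturbation designed to fool one classifier often fools another. Charles, Rosenberg, and Papailiopoulos proved that, with high probability, two soft-margin linear classifiers trained on independent samples share an adversarial direction on a large part of both samples. Their argument rests on the Rademacher generalization bound and on SVM duality. We give a short, self-contained proof that needs no surrogate loss, contraction lemma, or duality. The key observation is that moving a point from the test set to the training set cannot lower the score given to it by the classifier that overfits the most. The proof yields the full theorem, with smaller constants and without the assumption that the training procedures are independent. We also recover the multi-class version and give a direct proof of the companion theorem for two-layer ReLU networks.
\end{abstract}

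\section{Introduction}

Accurate classifiers can be made to fail by carefully chosen changes to their inputs \citep{szegedy,goodfellow}. A single change may succeed on many inputs \citep{moosavi}, and on models that the attacker has never seen \citep{papernot}. \citet{crp} gave a rigorous account of this in two settings. Their main theorem (Theorem 7 of their paper) concerns two linear classifiers trained on independent samples. It produces a large subset of the data whose max-margin SVM supplies an adversarial direction for both. A companion result (their Theorem 15) treats two-layer ReLU networks with nonnegative output weights.

Most of the work in the main theorem lies in showing that each classifier is accurate on the other's sample. For this, \citet{crp} pass to the ramp loss and invoke the margin bound of \citet{kp} and \citet{bm}, as stated in Theorem 26.12 of \citet{ssbd}. That bound combines bounded differences, symmetrization, the contraction lemma of \citet{lt}, and an estimate for a randomly signed sum of vectors. Hoeffding's inequality then carries it from the population to the second sample. Finally, strong duality shows that the max-margin direction is adversarial.

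The detour through the population can be avoided by pooling the samples and splitting them at random. This device is due to \citet{vc}, and \citet{ep} and \citet{tzb} develop it for Rademacher complexities. It leaves one with the complexity of a loss class, for which the usual tools are again a Lipschitz surrogate and contraction. The sharper margin bounds of \citet{ls} also use contraction. Closest in spirit to our argument is the recent work of \citet{hk}, who count the splits of a pooled sample that a short vector fits exactly. They obtain a sharp bound for the hard-margin SVM on separable data, using KKT conditions and an entropy induction. The theorem considered here must allow training errors and an arbitrary training procedure.

\paragraph{Our Contributions:} We prove the main theorem of \citet{crp} from first principles, working throughout with counts of points. The surrogate loss and the contraction lemma are replaced by one observation: the classifier that best fits a split depends monotonically on that split. Duality is replaced by one derivative. What remains of the standard argument is exchangeability, Cauchy--Schwarz, and a single use of bounded differences for fair coins, whose short proof we include. Our contribution is the proof. The smaller constants and the weaker hypothesis are by-products of pooling the samples.

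Two further ideas are borrowed. Averaging over random signs is the classical way to bound the size of a set shattered with a margin \citep{bst,gurvits}. Monotonicity of an optimizer in a parameter is a general principle \citep{topkis}, which \citet{agh} and \citet{sn} use to analyze Follow the Perturbed Leader. We have not seen it used in place of the contraction lemma.

Section \ref{sec:overview} describes the idea. Section \ref{sec:linear} contains the main theorem and the three facts behind it. Sections \ref{sec:multi} and \ref{sec:relu} treat multi-class classifiers and ReLU networks. Complete proofs appear in Appendix \ref{app}, and none of them relies on a cited result.

\section{Overview}\label{sec:overview}

\paragraph{Notation:} Bold letters are vectors, $\|\cdot\|$ is the Euclidean norm, $[m]=\{1,\ldots,m\}$, and $\II[\cdot]$ is the $0$--$1$ indicator. Samples are lists, so a repeated example is counted each time it occurs. The value given to $\sgn(0)$ will not matter.

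\begin{definition}[\citealp{crp}]
Let $h$ be a classifier on $\R^d$ and $(\vx,y)$ a labeled example. A vector $\vv$ is an adversarial direction for $h$ at $(\vx,y)$ when $h$ outputs $y$ at $\vx$ and a different label somewhere on the ray $\{\vx+c\vv : c>0\}$.
\end{definition}

For instance, label $(1,1)$ positive and $(-1,-1)$ negative. Both $\sgn(x_1)$ and $\sgn(x_2)$ fit these data. At the positive point, the direction $(-1,0)$ defeats only the first classifier, whereas the max-margin direction $(-1,-1)$ defeats both. The main theorem says that this persists when the classifiers see different data and make mistakes. We first state it informally.

\begin{theorem}\label{thm:informal}
Take two independent samples of size $n$ from a bounded distribution, and two linear classifiers of bounded norm. Suppose each is confidently correct on a $1-\rho$ fraction of its own sample. Then, with high probability, one max-margin vector, signed according to the label, is adversarial for both classifiers on a $1-2\rho-o(1)$ fraction of each sample.
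\end{theorem}

Theorem \ref{thm:soft} is the precise statement. To prove it, we pool the samples and consider every way of declaring some points to be training points and the rest test points. A classifier overfits a split to the extent that it is confident on the training points and wrong on the test points. For each split we choose the classifier that overfits the most.

Now move one point from the test side to the training side. This favors classifiers that score the point highly, so its score under the chosen classifier cannot fall. If the point counts toward overfitting both before and after the move, its score must rise by at least $1$. Cauchy--Schwarz limits the total rise over all points to $O(\sqrt n)$ on average. Hence a typical split cannot be overfit by much, and the two trained classifiers are correct on a large common set.

\section{Linear Classifiers}\label{sec:linear}

\subsection{Hard-margin Classifiers}

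Let $S\subseteq\R^d\times\{\pm1\}$ be finite and nonempty, and put
\[
\gamma(\vw,b)=\min_{(\vx,y)\in S} y(\ip{\vw}{\vx}+b).
\]
A \emph{max-margin SVM} of $S$ is a pair $(\vw^*,b^*)$ that maximizes $\gamma$ subject to $\|\vw^*\|=1$. We write $\gamma^*$ for the maximum. One may either set all biases to zero or leave them free. By compactness, a maximizer always exists under the first convention. Under the second, it exists exactly when both labels occur in $S$. Our results hold under either convention.

\begin{theorem}\label{thm:hard}
Let $(\vw^*,b^*)$ be a max-margin SVM of $S$, and suppose $\gamma(\vw,b)>0$. Then
\[
\ip{\vw}{\vw^*}\geq \gamma(\vw,b)/\gamma^*>0.
\]
Consequently, $-y\vw^*$ is an adversarial direction for $\sgn(\ip{\vw}{\cdot}+b)$ at every $(\vx,y)\in S$.
\end{theorem}

The conclusion is Theorem 4 of \citet{crp}, who derive it from the dual expansion of $\vw^*$. In Appendix \ref{app:hard} we use the ordinary first-order test for optimality instead: adding a little of $\vw$ to $\vw^*$ increases the margin, so it must increase the norm.

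\subsection{Soft-margin Classifiers}

Let $\mD$ be a distribution on $\R^d\times\{\pm1\}$ under which $\|\vx\|\leq R$ almost surely. Draw $2n$ independent examples from $\mD$, and call the first $n$ of them $S^{(1)}$ and the others $S^{(2)}$. For $j\in\{1,2\}$, let $h_j(\vx)=\sgn(\ip{\vw^{(j)}}{\vx})$. The weights may depend on the data in any way, provided that the following hold almost surely.

\begin{asm}\label{asm:norm}
$\|\vw^{(j)}\|\leq B$.
\end{asm}

\begin{asm}\label{asm:fit}
At least $(1-\rho)n$ examples $(\vx,y)$ of $S^{(j)}$ have $y\ip{\vw^{(j)}}{\vx}\geq1$, where $\rho\in[0,1)$.
\end{asm}

These are the first and third assumptions of \citet{crp}. We do not need their second, which asks that the training procedures be independent.

\begin{theorem}\label{thm:soft}
Let $S$ consist of the examples $(\vx,y)$ in $S^{(1)}\cup S^{(2)}$ for which $y\ip{\vw^{(1)}}{\vx}$ and $y\ip{\vw^{(2)}}{\vx}$ are both positive. Under Assumptions \ref{asm:norm} and \ref{asm:fit}, with probability at least $1-4n^{-2}$, the following hold for both $j=1$ and $j=2$.
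\begin{enumerate}
\item $|S\cap S^{(j)}|\geq(1-2\rho)n-BR\sqrt{2n}-\sqrt{3n\ln n}$.
\item At every $(\vx,y)\in S$, the vector $-y\vw_S^*$ is an adversarial direction for $h_j$, where $\vw_S^*$ is the weight vector of a max-margin SVM of $S$.
\end{enumerate}
\end{theorem}

This contains Theorem 7 of \citet{crp}, which has the same probability and the same direction, and subtracts the larger quantity $2BR\sqrt n+4\sqrt{n\ln n}$ in the first item.

The proof uses the following measure of overfitting. Given $\vz_1,\ldots,\vz_m\in\R^d$ and $T\subseteq[m]$, define
\begin{align*}
N(\vw,T)&=\big|\{i\in T:\ip{\vw}{\vz_i}\geq1\}\big|+\big|\{i\notin T:\ip{\vw}{\vz_i}\leq0\}\big|,\\
F(T)&=\max_{\|\vw\|\leq B}N(\vw,T).
\end{align*}
When $\vz_i=y_i\vx_i$ and $T$ indexes the training set, $N$ counts the confident training points together with the test errors.

\begin{lemma}\label{lem:mean}
If every $\|\vz_i\|\leq R$ and $T$ is a uniformly random subset of $[m]$, then
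\[
\EE F(T)\leq m/2+BR\sqrt m.
\]
\end{lemma}

\begin{note}
This inequality could also be deduced from the contraction lemma and the ramp loss. The usual proof of that lemma likewise compares two maximizers, but it does so inside an induction that strips the loss from one coordinate at a time and maximizes a new objective at every stage. Here monotonicity lets one family of maximizers serve all coordinates at once, and it applies directly to the discontinuous count $N$.
\end{note}

We also use the fair-coin case of the bounded differences inequality \citep{mcdiarmid}.

\begin{lemma}\label{lem:coins}
Let $G$ be a real function on the subsets of $[m]$ that changes by at most $1$ when one element is added. For uniformly random $T$ and $t\geq0$,
\[
\PP[G(T)>\EE G(T)+t]\leq e^{-2t^2/m}.
\]
\end{lemma}

The two lemmas show that very few subsets of the pooled sample have large $F$. By symmetry, the actual training sets are unlikely to be among them. Appendices \ref{app:mean}--\ref{app:soft} give the argument.

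\section{Multi-class Linear Classifiers}\label{sec:multi}

Now let the labels lie in $[K]$, keep $\|\vx\|\leq R$, and let $h_j(\vx)$ be an index $i$ maximizing $\ip{\vw_i^{(j)}}{\vx}$, where every $\|\vw_i^{(j)}\|\leq B$. Fix labels $k\neq l$. Let $S^{(1)},S^{(2)}$ be independent i.i.d.\ samples from $\mD$, and write $S^{(j)}[k,l]$ for the part of $S^{(j)}$ labeled $k$ or $l$. Condition on both parts having size $n$. Suppose that at least $(1-\rho)n$ examples in $S^{(j)}[k,l]$ satisfy $h_j(\vx)=y$ and $|\ip{\vw_k^{(j)}-\vw_l^{(j)}}{\vx}|>1$.

The reduction to two labels used by \citet{crp} then gives their Theorem 9, again with smaller constants.

\begin{cor}\label{cor:multi}
With probability at least $1-4n^{-2}$, one can choose $S\subseteq S^{(1)}[k,l]\cup S^{(2)}[k,l]$ and $\vv\in\R^d$ so that the following hold for both values of $j$.
\begin{enumerate}
\item $|S\cap S^{(j)}[k,l]|\geq(1-2\rho)n-2BR\sqrt{2n}-\sqrt{3n\ln n}$.
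\item At each $(\vx,y)\in S$ with $h_j(\vx)=y$, an adversarial direction for $h_j$ is $-\vv$ when $y=k$, and $\vv$ when $y=l$.
\end{enumerate}
\end{cor}

\section{Two-layer ReLU Networks}\label{sec:relu}

Consider a network of any width $L$ with nonnegative output weights,
\[
f(\vx)=\sum_{i=1}^L a_i\max\{0,\ip{\vw_i}{\vx}+b_i\},\qquad a_i\geq0.
\]
A \emph{nonnegative ReLU classifier} outputs $+1$ on a set of the form $\{f>\theta\}$ or $\{f\geq\theta\}$, and $-1$ elsewhere.

\begin{theorem}\label{thm:relu}
Let $S$ contain $(\vx_+,+1)$ and $(\vx_-,-1)$, and put $\vv=\vx_+-\vx_-$. If a nonnegative ReLU classifier $h$ is correct on $S$, then $\vv$ is an adversarial direction for $h$ at $(\vx,-1)$ whenever $h(\vx)=-1$.
\end{theorem}

The statement and the choice of $\vv$ are those of Theorem 15 of \citet{crp}. Their proof describes the negative region as an intersection of half-spaces, one for each nonempty set of hidden units. Appendix \ref{app:relu} shows that a single hidden unit suffices.

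\section{Conclusion}

The transfer theorem for linear classifiers follows from comparing an optimizer with a neighbor, twice. Comparing the worst classifiers for two adjacent splits shows that the trained classifiers are correct on a large common set. Comparing the max-margin vector of that set with a small perturbation of itself shows that it is positively correlated with both. Like the original, the theorem concerns directions, and makes no claim that the perturbation along them is small.

\newpage
\appendix
\section{Proof of Results}\label{app}

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\begin{proof}
We have $\vw\neq\bm0$, since $\gamma(\bm0,b)\leq0$ if $b=0$ or if both labels occur. By rescaling, $\gamma(\vu,\beta)\leq\gamma^*\|\vu\|$ for every $\vu\neq\bm0$ and every allowed bias $\beta$. In particular $\gamma^*>0$, and for small $t\geq0$,
\[
\gamma^*+t\,\gamma(\vw,b)\;\leq\;\gamma(\vw^*+t\vw,\;b^*+tb)\;\leq\;\gamma^*\|\vw^*+t\vw\|.
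\]
The outer expressions agree at $t=0$. Comparing their derivatives there gives $\gamma(\vw,b)\leq\gamma^*\ip{\vw}{\vw^*}$. For $(\vx,y)\in S$, the quantity
\[
y(\ip{\vw}{\vx-cy\vw^*}+b)=y(\ip{\vw}{\vx}+b)-c\ip{\vw}{\vw^*}
\]
is therefore positive at $c=0$ and negative for large $c$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mean}}\label{app:mean}

\begin{proof}
Fix a finite list of vectors of norm at most $B$ that contains a maximizer for every $T$. Let $\vw_T$ be the first vector on the list with $N(\vw_T,T)=F(T)$.

Take $i\notin U\subseteq[m]$, and put $V=U\cup\{i\}$, $a=\ip{\vw_V}{\vz_i}$, and $b=\ip{\vw_U}{\vz_i}$. We claim that $a\geq b$. The gain
\[
N(\vw,V)-N(\vw,U)=\II[\ip{\vw}{\vz_i}\geq1]-\II[\ip{\vw}{\vz_i}\leq0]
\]
is a nondecreasing function of $\ip{\vw}{\vz_i}$. So if $a<b$, then $\vw_V$ gains no more than $\vw_U$, and
\[
0\leq N(\vw_V,V)-N(\vw_U,V)\leq N(\vw_V,U)-N(\vw_U,U)\leq0.
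\]
Both vectors are then maximizers for both sets. Since each was chosen first, they coincide, contradicting $a<b$. This proves the claim. It follows that
\begin{equation}\label{eq:edge}
\II[a\geq1]+\II[b\leq0]\leq1+(a-b),
\end{equation}
because the right side is at least $1$, and the left side equals $2$ only if $a-b\geq1$.

Now let $T$ be uniform, and set $\varepsilon_i=1$ if $i\in T$ and $\varepsilon_i=-1$ otherwise. Given $T\setminus\{i\}=U$, the set $T$ is equally likely to be $U$ or $V$. Halving \eqref{eq:edge} and averaging over $U$ thus gives
\[
\PP[\,i\text{ is counted in }N(\vw_T,T)\,]\leq\tfrac12+\EE\big[\varepsilon_i\ip{\vw_T}{\vz_i}\big].
\]
The signs are independent, so $\EE\|\sum_i\varepsilon_i\vz_i\|^2=\sum_i\|\vz_i\|^2\leq mR^2$. Summing over $i$ and applying Cauchy--Schwarz,
\[
\EE F(T)\leq\frac m2+\EE\Big\langle\vw_T,\sum_{i=1}^m\varepsilon_i\vz_i\Big\rangle\leq\frac m2+BR\sqrt m.\qedhere
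\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:coins}}\label{app:coins}

\begin{proof}
This is the standard argument. With the signs $\varepsilon_i$ as above, let $M_i=\EE[G(T)\mid\varepsilon_1,\ldots,\varepsilon_i]$. Then $M_i-M_{i-1}=\varepsilon_ic_i$, where $|c_i|\leq\frac12$ and $c_i$ depends only on the earlier signs. Since $\cosh(\lambda c_i)\leq e^{\lambda^2/8}$, averaging over the signs from last to first gives $\EE e^{\lambda(M_m-M_0)}\leq e^{m\lambda^2/8}$. Apply Markov's inequality with $\lambda=4t/m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:soft}}\label{app:soft}

\begin{proof}
Index the examples by $[2n]$, let $I_j$ be the indices of $S^{(j)}$, and define $N$ and $F$ using $\vz_i=y_i\vx_i$. Put $\Delta=BR\sqrt{2n}+\sqrt{3n\ln n}$, and call $T\subseteq[2n]$ \emph{bad} if $F(T)>n+\Delta$.

Adding an element to $T$ changes each $N(\vw,T)$, and hence $F(T)$, by at most $1$. By Lemmas \ref{lem:mean} and \ref{lem:coins} with $m=2n$ and $t=\sqrt{3n\ln n}$, any data of norm at most $R$ admit at most $4^nn^{-3}$ bad sets. The examples are i.i.d., so every $n$-element set has the same probability $p$ of being bad. Taking the expected number of bad sets of that size, we get
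\[
\binom{2n}{n}\,p\leq4^nn^{-3}.
\]
Since $4^n=2+\sum_{k=1}^{2n-1}\binom{2n}{k}\leq2n\binom{2n}{n}$, we have $p\leq2n^{-2}$. With probability at least $1-4n^{-2}$, then, neither $I_1$ nor $I_2$ is bad. We work on this event.

Let $e_j$ be the number of $i\notin I_j$ with $\ip{\vw^{(j)}}{\vz_i}\leq0$. Assumptions \ref{asm:norm} and \ref{asm:fit} give
\[
(1-\rho)n+e_j\leq N(\vw^{(j)},I_j)\leq F(I_j)\leq n+\Delta,
\]
so $e_j\leq\rho n+\Delta$. In forming $S$, each sample therefore loses at most $\rho n$ examples to its own classifier and at most $\rho n+\Delta$ to the other. This is the first item.

The second item is vacuous if $S$ is empty. Otherwise $\gamma(\vw^{(j)},0)>0$ on $S$ by the definition of $S$, and Theorem \ref{thm:hard} applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:multi}}

\begin{proof}
Given their number, the examples labeled $k$ or $l$ are i.i.d.\ from $\mD$ conditioned on those labels. Rename $k$ as $+1$ and $l$ as $-1$. The vectors $\vu^{(j)}=\vw_k^{(j)}-\vw_l^{(j)}$ satisfy Assumptions \ref{asm:norm} and \ref{asm:fit} with $2B$ in place of $B$, so Theorem \ref{thm:soft} supplies a set $S$ of the required size. If $S$ is empty, any $\vv$ will do. Otherwise let $\vv=\vw_S^*$, with zero bias. Theorem \ref{thm:hard} gives $\ip{\vu^{(j)}}{\vv}>0$. For large $c$, label $l$ thus strictly outscores $k$ at $\vx-c\vv$, and $k$ strictly outscores $l$ at $\vx+c\vv$.
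\end{proof}

\subsection{Proof of Theorem \ref{thm:relu}}\label{app:relu}

\begin{proof}
Since $h$ is correct on $S$, we have $f(\vx_+)>f(\vx_-)$. Some summand of $f$, say the $i$th, is therefore larger at $\vx_+$ than at $\vx_-$. This forces $a_i>0$ and $\ip{\vw_i}{\vv}>0$. The other summands are nonnegative, so for every $\vx$,
\[
f(\vx+c\vv)\geq a_i\big(\ip{\vw_i}{\vx}+b_i+c\ip{\vw_i}{\vv}\big).
\]
For large $c$ the right side exceeds $\theta$, and then $h(\vx+c\vv)=+1$.
\end{proof}

\end{document}
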